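\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}
\title{Max-Min Fair Ordering in Sequential Dynamic Pricing with Network Effects: A Sharp Threshold Between Polynomial Time and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sequential dynamic pricing scheme of Xiong, Niyato, Wang, Han and Zhang, an operator visits myopic users one by one in each of infinitely many time periods. The visiting orders do not affect the revenue, so they can be used to improve fairness. We ask when max-min fair orders can be computed. We assume that the social ties are symmetric, satisfy the usual boundedness condition, and are at least as large as the congestion coefficient, which is automatic without congestion. The answer depends on each user's social ratio, i.e., the net marginal benefit that the user draws from the stand-alone demands of the others, divided by its own intrinsic value. If all social ratios are at least $2-\sqrt2$, the attainable utility vectors form a polytope, the max-min utility has an explicit formula, and the first $k$ orders of an optimal schedule can be computed in time polynomial in $k$ and the input size. This threshold is sharp. If the social ratios are confined to any open interval below it, then it is undecidable whether a given utility can be guaranteed to every user, even for a fixed number of users. For every such interval, there is also a market with rational coefficients in which no max-min fair schedule is computable, and, when the number of users is unrestricted, the max-min utility is NP-hard to approximate within some constant factor.
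\end{abstract}

\section{Introduction}
The value of mobile social data to a user grows with the consumption of the user's friends and falls with the congestion of the network. Xiong \emph{et al.}~\cite{xiong} study a Mobile Network Operator (MNO) that exploits these effects through sequential dynamic pricing. In every time period the MNO approaches the users in some order and quotes an individual price to each. A user approached late has seen its friends buy, values the data more, and is charged more. When the social ties are symmetric, neither the demands nor the revenue depend on the order. The order only determines who pays.

This invariance offers fairness at no cost to the MNO. Accordingly, \cite[Sec.~IV-B]{xiong} sets the goal of choosing the orders so as to maximize the smallest individual utility. For identical users on a complete graph, it proposes to visit the users in increasing order of the utility obtained so far. It is natural to ask what should replace this rule in a general market. \emph{Which utility vectors can be reached by reordering, and is there any algorithm that produces max-min fair orders?}

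We show that the answer changes abruptly with the strength of the network effects, and that the strong effects are the easy case. Strength is measured by the social ratio $s_i$ of each user, defined in~(\ref{eq:ratio}). Throughout, the ties are symmetric, bounded as in~\cite{xiong}, and no smaller than the congestion coefficient (Assumption~\ref{as:main}). Our contributions are the following.
\begin{itemize}
\item If $s_i\ge 2-\sqrt2\approx0.586$ for all users, then deterministic orders attain every utility vector that a lottery over schedules attains in expectation. We give a formula for the max-min utility and a polynomial-time ordering rule that achieves it. The threshold does not depend on the graph or on the number of users.
\item For every open interval of social ratios below $2-\sqrt2$, the max-min problem is undecidable, already for a fixed number of users. Moreover, in one fixed market with rational coefficients, every max-min fair schedule is noncomputable. Hence no computable ordering rule, however it uses the history, is max-min fair in that market.
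\item The difficulty is not confined to exact optimization. For the same intervals and an unrestricted number of users, there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\item Below the threshold our rule has an explicit error bound. It is exactly optimal for identical users on regular graphs, and it secures $4/7$ of the optimum in every market without congestion.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:strong} and~\ref{sec:weak} treat the two sides of the threshold. Section~\ref{sec:eval} evaluates homogeneous markets in closed form, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Related Works}\label{sec:related}
Revenue maximization with network effects was studied in~\cite{hartline} for sequential offers and in~\cite{candogan} for linear-quadratic utilities. Repeated visits to myopic buyers, and the use of the visiting order for fairness, appear in the congestion-free model of Swapna, Eryilmaz and Shroff~\cite{swapna}. The model in~\cite{xiong} includes congestion. The hardness results that we know of for sequential network pricing, e.g., \cite{hartline,cao}, are NP-hardness results for the seller's revenue. Here the revenue is known in closed form, and the difficulty lies in the distribution of utility.

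For a single period, our problem is one of finding an egalitarian acyclic orientation of a graph. Minimizing the largest indegree is easy, also with weights, while the lexicographic version is NP-hard~\cite{borradaile,borsik}. For infinitely many periods, it is classical that deterministic sequences can replace lotteries when the future is heavy enough~\cite{sorin,fudenberg}. For fair turn-taking, the required patience grows with the number of agents; see Brandl and Mackenzie~\cite{brandl}, who use a form of Kakeya's condition that each term be at most the sum of the later ones. The closest geometric result is due to Artstein-Avidan, Falah and Slomka~\cite[Cor.~1.3]{artstein}: every zonotope $Z$ with vertex set $V(Z)$ satisfies $Z+V(Z)=2Z$. The convexity statement in our Theorem~\ref{th:strong} can be derived from this identity once the market is put in the form of Proposition~\ref{pr:toll}. Our rule is an algorithmic version of the identity for graphs, with an error bound when Kakeya's condition fails.

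Our main contribution is the converse, Theorem~\ref{th:weak}. Exact questions about discounted sums have been studied in verification~\cite{chatterjee,boker}. The basic one, the target discounted-sum problem, was still reported open in~\cite{bertrand}. We do not settle it, since our construction uses two decay rates. However, the MNO has no automaton with which to constrain its choices and no freely chosen rewards. It may use any order in any period, and all decay rates come from the social network. The computation must therefore be enforced by the fairness requirement alone. Our noncomputability statement is analogous to the nonrecursive tilings of Hanf and Myers~\cite{hanf}.

\section{System Model}\label{sec:model}
\subsection{Sequential dynamic pricing}
A \emph{market} consists of users $\mathcal N=\{1,\dots,N\}$, coefficients $a_i,b_i>0$, social ties $g_{ij}=g_{ji}$ with $g_{ii}=0$, and a congestion coefficient $c\ge0$. In computational statements all these numbers are rational. At cumulative demands $\mathbf y$, the utility of user $i$ before payments is
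\begin{equation}\label{eq:gross}
a_iy_i-b_iy_i^2+\sum_{j}g_{ij}y_iy_j-\frac c2\Big(\sum_j y_j\Big)^2 .
\end{equation}
Let $d_i=2b_i+c$, let $h_{ij}=g_{ij}-c$ for $i\ne j$, and let $h_{ii}=0$. We write $\mathbf D=\mathrm{diag}(d_i)$ and $\mathbf H=(h_{ij})$.

\begin{assumption}\label{as:main}
For all $i,j\in\mathcal N$, we have $h_{ij}\ge0$ and $\sum_l h_{il}<d_i$.
\end{assumption}
The second inequality is Assumption~1 of~\cite{xiong}. The first is used in Appendix~A of~\cite{xiong}, and for $c=0$ it only says that the ties are nonnegative.

A \emph{schedule} is an infinite sequence of orders of $\mathcal N$, one for each period $k\ge1$. We write $j\prec_k i$ if $j$ is visited before $i$ in period $k$. Let $x_i^{(k)}$ be the purchase of user $i$ in period $k$, and let $y_i^{(k)}=\sum_{l=1}^k x_i^{(l)}$. Each user responds myopically to the purchases already made. Thus the price that induces $x_i^{(k)}$ is the marginal utility\footnote{We take congestion to be the square of the total demand, as in Eq.~(2) of~\cite{xiong}, and derive the prices from it. This gives the demands of~\cite[Thm.~2]{xiong} for every $c$. The price formula printed in Algorithm~1 of~\cite{xiong} agrees with~(\ref{eq:price}) for $c=0$ and differs in its congestion terms otherwise.}
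\begin{equation}\label{eq:price}
p_i^{(k)}=a_i-d_iy_i^{(k)}+\sum_jh_{ij}y_j^{(k-1)}+\sum_{j\prec_k i}h_{ij}x_j^{(k)} .
\end{equation}
As in~\cite{xiong}, the MNO maximizes the revenue of the current period. The utility $u_i$ of user $i$ is~(\ref{eq:gross}) at $\mathbf y=\lim_k\mathbf y^{(k)}$, minus $\sum_kp_i^{(k)}x_i^{(k)}$.

\subsection{The fair ordering problem}
Let $\mathcal U$ be the set of utility vectors of all schedules, and let
\begin{equation}
\OPT=\max_{\mathbf u\in\mathcal U}\ \min_{i\in\mathcal N}u_i .
\end{equation}
A schedule attaining $\OPT$ is \emph{max-min fair}. The \emph{social ratio} of user $i$ is
\begin{equation}\label{eq:ratio}
s_i=\frac1{a_i}\sum_jh_{ij}\frac{a_j}{d_j}.
\end{equation}
Here $a_j/d_j$ is the amount that user $j$ would consume alone at price zero.

To isolate the effect of the orders, put $\mathbf A=\mathbf D^{-1}\mathbf H$, $\mathbf M=(2\mathbf I-\mathbf A)^{-1}$, $\mathbf x^{(0)}=\mathbf D^{-1}\mathbf a$ and $Y=\sum_jy_j$. The vector $\mathbf x^{(0)}$ is only notation and is not a purchase. Define
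\begin{equation}\label{eq:phipsi}
\Phi_i=\frac{y_i^2}2-\sum_{k\ge1}x_i^{(k)}\big(x_i^{(k-1)}-x_i^{(k)}\big),\qquad
\Psi_i=\frac{y_i^2}2-\sum_{k\ge1}\big(x_i^{(k)}\big)^2 .
\end{equation}
We call $w_{ij}^{(k)}=h_{ij}x_i^{(k)}x_j^{(k)}$ the \emph{toll} of the pair $\{i,j\}$ in period $k$, and we put $W_{ij}=\sum_{k\ge1}w_{ij}^{(k)}$ and $W_i=\sum_jW_{ij}$.

\begin{proposition}\label{pr:toll}
Under Assumption~\ref{as:main}, every schedule has $\mathbf x^{(k)}=\mathbf M^k\mathbf x^{(0)}>\mathbf 0$ and $u_i=\bar u_i-\ell_i$, where
\begin{equation}\label{eq:load}
\bar u_i=d_i\Phi_i-\frac c2(Y-y_i)^2,\qquad \ell_i=\sum_{k\ge1}\sum_{j\prec_ki}w_{ij}^{(k)} .
\end{equation}
Moreover, $W_i=d_i(\Phi_i-\Psi_i)$. For a rational market, all $\bar u_i$ and $W_{ij}$ are rational and computable in polynomial time.
\end{proposition}
\begin{proof}
See Appendix-A.
\end{proof}

Thus in each period the later user of each pair pays the toll of that pair. We call $\ell_i$ the \emph{load} of user $i$. The tolls are summable, so the utilities are continuous on the compact space of schedules and $\OPT$ is attained.

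\section{Fair Ordering under Strong Network Effects}\label{sec:strong}
\subsection{The ordering rule}
If each total toll $W_{ij}$ could be divided freely between $i$ and $j$, the attainable utilities would form the polytope
\begin{equation}\label{eq:Z}
\mathcal Z=\Big\{\mathbf z:\ z_i=\bar u_i-\frac{W_i}2+\frac12\sum_j\varphi_{ij}\ \text{ for some }\varphi_{ij}=-\varphi_{ji}\in[-W_{ij},W_{ij}]\Big\}.
\end{equation}
A schedule corresponds to $\varphi_{ij}=\sum_k\pm w_{ij}^{(k)}$, with the plus sign when $i\prec_kj$. Hence $\mathcal Z$ contains $\mathcal U$, and also the expected utilities of every lottery over schedules. Algorithm~\ref{alg} treats $\varphi_{ij}$ as a debt of $j$ to $i$. It cancels circular debts and then visits creditors before their debtors.

\begin{algorithm}[t]
\caption{Ordering by debt cancellation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A point $\mathbf z\in\mathcal Z$, given by numbers $\varphi_{ij}$ as in~(\ref{eq:Z}). Every update keeps $\varphi_{ji}=-\varphi_{ij}$.
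\FOR{$k=1,2,\dots$}
\WHILE{the digraph $\{(i,j):\varphi_{ij}>0\}$ has a directed cycle}
\STATE Subtract the smallest $\varphi_{ij}$ on the cycle from every arc of the cycle.
\ENDWHILE
\STATE Use a topological order of this digraph in period $k$.
\STATE For all $i\prec_kj$, replace $\varphi_{ij}$ by $\varphi_{ij}-w_{ij}^{(k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:round}
Let Assumption~\ref{as:main} hold, let $s=\min\{s_1,\dots,s_N,2-\sqrt2\}$, and let $\lambda=(2-s)^{-2}\in[\frac14,\frac12]$. For every $\mathbf z\in\mathcal Z$, the schedule of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:err}
|u_i-z_i|\le\big(\tfrac12-\lambda\big)W_i\qquad\text{for all }i\in\mathcal N .
\end{equation}
On rational input, its first $k$ orders are computed in time polynomial in $k$ and the input size.
\end{theorem}
\begin{proof}
By~(\ref{eq:ratio}), $\mathbf A\mathbf x^{(0)}\ge s\mathbf x^{(0)}$. The matrix $\mathbf M$ is nonnegative and commutes with $\mathbf A$, so $\mathbf A\mathbf x^{(k)}\ge s\mathbf x^{(k)}$ for all $k$. Therefore $\mathbf x^{(k)}=(2\mathbf I-\mathbf A)\mathbf x^{(k+1)}\le(2-s)\mathbf x^{(k+1)}$, which gives $w_{ij}^{(k+1)}\ge\lambda w_{ij}^{(k)}$. The tails $R_{ij}^{(k)}=\sum_{l>k}w_{ij}^{(l)}$ thus satisfy $R_{ij}^{(k)}\ge\lambda R_{ij}^{(k-1)}$, and
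\begin{equation}\label{eq:kakeya}
w_{ij}^{(k)}-R_{ij}^{(k)}=R_{ij}^{(k-1)}-2R_{ij}^{(k)}\le(1-2\lambda)W_{ij}.
\end{equation}

We claim that $|\varphi_{ij}|\le R_{ij}^{(k)}+(1-2\lambda)W_{ij}$ after period $k$. This holds for $k=0$, and cancellation increases no $|\varphi_{ij}|$. If $i\prec_kj$, then $\varphi_{ij}\ge0$ just before the toll is subtracted. Afterwards
\[
-w_{ij}^{(k)}\le\varphi_{ij}\le R_{ij}^{(k)}+(1-2\lambda)W_{ij},
\]
and the claim follows from~(\ref{eq:kakeya}).

Cancellation preserves each sum $\sum_j\varphi_{ij}$, while each period subtracts the signed tolls of user $i$ from it. This sum therefore tends to $2(z_i-u_i)$. Since $R_{ij}^{(k)}\to0$, the claim gives~(\ref{eq:err}).

Each cancellation removes an arc and creates none, so there are at most $N^2$ cancellations per period. All numbers up to period $k$ are bounded by $2\max W_{ij}$ and are integer combinations of the initial $\varphi_{ij}$ and the tolls of the first $k$ periods. They have a common denominator of polynomial length.
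\end{proof}

\subsection{Max-min fairness}
\begin{theorem}\label{th:strong}
Let Assumption~\ref{as:main} hold, and let $s_i\ge2-\sqrt2$ for all $i$. Then $\mathcal U=\mathcal Z$ and
\begin{equation}\label{eq:opt}
\OPT=\min_{\emptyset\ne S\subseteq\mathcal N}\frac1{|S|}\Big(\sum_{i\in S}\bar u_i-\sum_{\{i,j\}\subseteq S}W_{ij}\Big).
\end{equation}
For a rational market, $\OPT$ is computable in polynomial time, and the first $k$ orders of a max-min fair schedule are computable in time polynomial in $k$ and the input size.
\end{theorem}
\begin{proof}
Here $\lambda=\frac12$, so Theorem~\ref{th:round} gives $\mathcal U=\mathcal Z$. Some $\mathbf z\in\mathcal Z$ has all coordinates at least $\tau$ if and only if each $W_{ij}$ can be divided between $i$ and $j$ so that every user $i$ receives at most $\bar u_i-\tau$ in total. By the max-flow min-cut theorem, this is possible if and only if $\sum_{\{i,j\}\subseteq S}W_{ij}\le\sum_{i\in S}(\bar u_i-\tau)$ for all $S$. This proves~(\ref{eq:opt}). Maximizing $\min_iz_i$ over~(\ref{eq:Z}) is a linear program of polynomial size, and we apply Algorithm~\ref{alg} to its solution.
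\end{proof}

\begin{corollary}\label{co:approx}
Let Assumption~\ref{as:main} hold with $c=0$ and arbitrary social ratios. Applied to a maximizer of $\min_iz_i$ over $\mathcal Z$, Algorithm~\ref{alg} gives $\min_iu_i\ge\frac47\OPT$.
\end{corollary}
\begin{proof}
Put $X_i=\sum_{k\ge1}(x_i^{(k)})^2$. From $x_i^{(k+1)}\ge x_i^{(k)}/2$ we get $y_i^2\ge3X_i$ and $\sum_{k\ge1}x_i^{(k)}x_i^{(k-1)}\ge X_i/2$. Hence $u_i\ge d_i\Psi_i\ge d_iX_i/2$ and $W_i=d_i(\Phi_i-\Psi_i)\le3d_iX_i/2\le3u_i$. By~(\ref{eq:err}), $\OPT\le z_i\le u_i+W_i/4\le7u_i/4$.
\end{proof}

\section{Fair Ordering under Weak Network Effects}\label{sec:weak}
\subsection{Main result}
Below the threshold, the toll of one period can exceed all later tolls of the same pair. The amount that a user pays on that pair then records the whole sequence of their relative positions. The next theorem shows that fairness requirements can use such records to run a computer.

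\begin{theorem}\label{th:weak}
Fix a rational $c\ge0$ and a nonempty open interval $I\subseteq(0,2-\sqrt2)$. Consider the rational markets with congestion coefficient $c$ that satisfy Assumption~\ref{as:main} and have $s_i\in I$ for all $i$.
\begin{enumerate}
\item[(i)] There is an $N$ for which it is undecidable, given such a market with $N$ users and a rational $\tau$, whether $\OPT\ge\tau$. This problem is $\Pi^0_1$-complete, i.e., equivalent to the non-halting problem.
\item[(ii)] In one such market, $\OPT$ is rational and no max-min fair schedule is computable.
\item[(iii)] There are constants $\tau,\zeta>0$ such that, with the number of users unrestricted, it is NP-hard to distinguish such markets with $\OPT=\tau$ from those with $\OPT\le(1-\zeta)\tau$.
\end{enumerate}
\end{theorem}

The proof has three steps. We show that a market can impose prescribed loads on its users, that prescribed loads can express equations between binary sequences, and that such equations can simulate a machine.

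\subsection{Construction of the market}\label{sec:constr}
We first fix constants that depend only on $I$. Choose an even $n\ge2$ and a rational $\theta\in(0,1)$ such that the numbers
\begin{equation}
\rho=\theta^{n/2},\qquad\sigma=\theta\rho,\qquad s=2-1/\rho,\qquad s'=2-1/\sigma
\end{equation}
satisfy $s\in I$ and $s/2<s'<s$. To do so, fix $s\in I$, take $n$ so large that $\theta$ is close to $1$, and perturb $\theta$ to a rational number. Then $\lambda=\rho^2=\theta^n$ lies in $(\frac14,\frac12)$, and $\rho\sigma=\theta^{n+1}$.

A user of \emph{type} $\kappa$ will have
\begin{equation}\label{eq:type}
x^{(k)}=\rho^{k-1}+\kappa\sigma^{k-1}\quad(k\ge0),\qquad\text{and social ratio}\quad\frac{s/\rho+\kappa s'/\sigma}{1/\rho+\kappa/\sigma}.
\end{equation}
Let $y(\kappa)$, $\Phi(\kappa)$ and $\Psi(\kappa)$ be the total demand and the quantities~(\ref{eq:phipsi}) for this sequence. They are polynomials in $\kappa$ with rational coefficients, and
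\[
\Psi(0)=\frac{3\rho-1}{2(1-\rho)^2(1+\rho)}>0,\qquad\Phi(0)-\Psi(0)=\frac s{1-\rho^2}>0 .
\]
Choose a rational $\varepsilon\in(0,\frac12]$ so small that, for $|\kappa|\le2\varepsilon$, the demands in~(\ref{eq:type}) are positive, the ratio in~(\ref{eq:type}) lies in $I$, and $\Phi(\kappa),\Psi(\kappa)>0$. Finally, choose an integer $L\ge2$ with
\begin{equation}\label{eq:mu}
\mu:=\lambda^L\le\min\Big\{\frac\varepsilon4,\frac\Gamma8\Big\},\qquad\text{where }\Gamma=\frac{1-2\lambda}{1-\lambda}.
\end{equation}
The positivity of $\Gamma$ is where $s<2-\sqrt2$ enters.

A \emph{template} is a finite graph on a nonempty vertex set $V$, with positive rational edge weights $h_{ij}$, types $\kappa_i\in\{0,\varepsilon\}$ and rational \emph{quotas} $q_i$. No two vertices of type $\varepsilon$ are adjacent. For $t\in\NN=\{0,1,\dots\}$, the toll of an edge in period $t+1$ is $h_{ij}f_0(t)$ if both ends have type $0$, and $h_{ij}f_1(t)$ otherwise, where
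\begin{equation}
f_0(t)=\lambda^t,\qquad f_1(t)=\lambda^t+\varepsilon(\rho\sigma)^t .
\end{equation}
We require $\sum_iq_i$ to equal the sum of all tolls. A schedule of $V$ gives loads $\ell_i^V$ as in~(\ref{eq:load}). It \emph{meets} the template if $\ell_i^V=q_i$ for all $i\in V$.

\begin{proposition}\label{pr:embed}
There are positive integers $K$ and $K_0$, depending only on $I$ and $c$, with the following property. Take a template and an integer $B\ge1$ with $|q_i|\le B$ and $\sum_jh_{ij}\le B$ for all $i$, and put $\tau=KB$. In polynomial time one can construct a market as in Theorem~\ref{th:weak}, whose users are $V$ and $K_0$ others, such that:
\begin{enumerate}
\item[(a)] $\OPT\le\tau$, with equality if some schedule meets the template;
\item[(b)] if a schedule of the market has $\min_iu_i\ge\tau-\Delta$, then its restriction to $V$ satisfies $\sum_{i\in V}|\ell_i^V-q_i|\le2\Delta|V|$.
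\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix-B.
\end{proof}

A \emph{stream} is a sequence $\beta\in\{0,1\}^{\NN}$, and we write $\beta(z)=\sum_j\beta_jz^j$. A \emph{stream system} has finitely many stream variables and finitely many constraints of two kinds:
\begin{itemize}
\item a \emph{linear constraint} $\sum_\beta C_\beta\,\beta(\mu)=C_0$ with rational coefficients;
\item a \emph{dilation constraint} on two distinct variables $(\alpha,\beta)$, which requires that $\alpha(z)=\gamma(z^n)$ and $\beta(z)=\gamma(z^{n+1})$ as power series, for some stream $\gamma$.
\end{itemize}

\begin{proposition}\label{pr:wire}
From a stream system one can compute a template that is met by some schedule if and only if the system has a solution. Every schedule that meets the template yields a solution, in which bit $j$ of each variable is given by the relative position of two designated vertices in period $Lj+1$. The right-hand sides $C_0$ affect only the quotas.
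\end{proposition}
\begin{proof}
See Appendix-C.
\end{proof}

Let $\mathcal K_e$ be the set of oracles $\xi\in\{0,1\}^{\NN}$ with which the $e$th oracle Turing machine runs forever on empty input.

\begin{proposition}\label{pr:machine}
There is a computable family of stream systems $\mathcal S_e$, differing only in one right-hand side, such that $\mathcal S_e$ has a solution if and only if $\mathcal K_e\ne\emptyset$. An element of $\mathcal K_e$ can be computed from any solution.
\end{proposition}
\begin{proof}
See Appendix-D.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
Apply Propositions~\ref{pr:wire} and~\ref{pr:embed} to $\mathcal S_e$. This gives a market, whose number of users does not depend on $e$, and an integer $\tau\ge\OPT$. By Proposition~\ref{pr:embed}(a), and by (b) with $\Delta=0$, we have $\OPT=\tau$ if and only if $\mathcal K_e\ne\emptyset$. In that case an element of $\mathcal K_e$ can be computed from any max-min fair schedule.

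For (i), machines that ignore their oracle give a reduction from the non-halting problem. Conversely, let $\OPT_k$ be the max-min value when only the tolls of the first $k$ periods are charged in~(\ref{eq:load}). It is a computable rational number that decreases to $\OPT$. So $\OPT\ge\tau$ if and only if $\OPT_k\ge\tau$ for all $k$, which is a $\Pi^0_1$ condition.

For (ii), take two disjoint recursively enumerable sets that no computable set separates; see, e.g.,~\cite{rogers}. Let machine $e$ enumerate both sets and halt when it finds an element $m$ of the first with $\xi_m=0$, or of the second with $\xi_m=1$. Then $\mathcal K_e$ is nonempty and has no computable element.

Part (iii) uses the local structure of the template and is proved in Appendix-E.
\end{proof}

\section{Performance Evaluation}\label{sec:eval}
For homogeneous markets, the performance of Algorithm~\ref{alg} can be evaluated exactly on both sides of the threshold. The result shows that the bound~(\ref{eq:err}) cannot be improved.

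\begin{proposition}\label{pr:hom}
Let Assumption~\ref{as:main} hold with $a_i=a$, $b_i=b$ and $\sum_jh_{ij}=s(2b+c)$ for all $i$, where $0<s<1$. Let $U$ be the average utility, let $W$ be the common value of the $W_i$, and let $\lambda=\min\{(2-s)^{-2},\frac12\}$. Then
\[
\OPT=U-\big(\tfrac12-\lambda\big)W,
\]
and Algorithm~\ref{alg} started from $\varphi=0$ is max-min fair. In particular, the utilities can be equalized if and only if $s\ge2-\sqrt2$.
\end{proposition}
\begin{proof}
All users have demands $(2-s)^{-k}a/(2b+c)$. Hence they share the same $\bar u$ and $W>0$, and $U=\bar u-W/2$ for every schedule. Theorem~\ref{th:round} with $\varphi=0$ gives the lower bound. For the upper bound, $\OPT\le U$, and the last user of period $1$ has load at least $(1-(2-s)^{-2})W$.
\end{proof}

For the completely symmetric graph of~\cite{xiong}, with common tie $g>c$, equal utilities are therefore attainable exactly when $(N-1)(g-c)\ge(2-\sqrt2)(2b+c)$. For $c=0$, summing the geometric series in Proposition~\ref{pr:hom} gives
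\begin{equation}\label{eq:hom}
\frac{\OPT}U=\frac{1+s+2\lambda s(1-s)}{1+2s-s^2}
\end{equation}
on every regular graph. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Max-min utility relative to average utility, from~(\ref{eq:hom})}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$s$&0.1&0.2&0.3&0.4&0.5&$\ge2-\sqrt2$\\
$\OPT/U$&0.966&0.955&0.957&0.968&0.984&1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{as:main}, max-min fair ordering in sequential dynamic pricing has a sharp threshold at social ratio $2-\sqrt2$. When all ratios reach the threshold, one linear program and a simple cancellation rule solve the problem. In every interval below it, the exact problem is undecidable, optimal schedules can be noncomputable, and sufficiently close approximation is NP-hard. These are worst-case statements, and the markets that we construct are large. We leave open the smallest number of users for which undecidability occurs, the best approximation factor, and whether a tractable range exists when congestion outweighs some of the ties.

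\appendix
\subsection{Proof of Proposition~\ref{pr:toll}}
The matrix $\mathbf A$ is nonnegative with row sums below $1$. Hence so is $\mathbf M=\frac12\sum_{m\ge0}(\mathbf A/2)^m$, and $\mathbf M\ge\mathbf I/2$ entrywise. Thus $\mathbf M^k\mathbf x^{(0)}$ is positive and decays geometrically.

We show by induction that $\mathbf a-(\mathbf D-\mathbf H)\mathbf y^{(k)}=\mathbf D\mathbf x^{(k)}$, which is clear for $k=0$. If it holds for $k-1$, then~(\ref{eq:price}) becomes
\begin{equation}\label{eq:price2}
p_i^{(k)}=d_i\big(x_i^{(k-1)}-x_i^{(k)}\big)+\sum_{j\prec_ki}h_{ij}x_j^{(k)} .
\end{equation}
By the symmetry of $\mathbf H$, selling $\mathbf x$ in period $k$ earns $\mathbf x^\top\mathbf D\mathbf x^{(k-1)}-\frac12\mathbf x^\top(2\mathbf D-\mathbf H)\mathbf x$ in every order. This function is strictly concave by diagonal dominance. Its maximizer satisfies
\begin{equation}\label{eq:foc}
(2\mathbf D-\mathbf H)\mathbf x^{(k)}=\mathbf D\mathbf x^{(k-1)},
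\end{equation}
which gives $\mathbf x^{(k)}=\mathbf M\mathbf x^{(k-1)}$ and completes the induction. These are the demands found in~\cite{xiong}.

In the limit, $\mathbf a=(\mathbf D-\mathbf H)\mathbf y$. Substituting this into~(\ref{eq:gross}) gives $\frac{d_i}2y_i^2-\frac c2(Y-y_i)^2$. Subtracting the payments at the prices~(\ref{eq:price2}) gives~(\ref{eq:load}). By~(\ref{eq:foc}),
\[
W_i=d_i\sum_{k\ge1}x_i^{(k)}\big(2x_i^{(k)}-x_i^{(k-1)}\big)=d_i(\Phi_i-\Psi_i).
\]
Finally, $\mathbf X=\sum_{k\ge1}\mathbf x^{(k)}\mathbf x^{(k)\top}$ is the unique solution of the linear system $\mathbf X=\mathbf M(\mathbf X+\mathbf x^{(0)}\mathbf x^{(0)\top})\mathbf M^\top$. All the series needed for $\bar u_i$ and $W_{ij}$ are entries of $\mathbf y$, $\mathbf X$ or $\mathbf M^{-1}\mathbf X$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:embed}}
Let $\Phi_{\max}$ and $\Psi_{\min}$ be the largest value of $\Phi$ and the smallest value of $\Psi$ over the types $0,\varepsilon,\pm2\varepsilon$. Fix integers
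\[
N_0\ge64\,\Phi_{\max}/\Psi_{\min},\qquad K\ge2\ \text{ with }\ K>2\Phi_{\max}\max\{6/s,\,c\}.
\]
Note that $N_0\ge64$. Add $N_0$ isolated vertices of type $0$ and quota $0$ to $V$, and call the resulting set $V'$. Then add four \emph{hubs}: two positive hubs of type $2\varepsilon$ and two negative hubs of type $-2\varepsilon$. Thus $K_0=N_0+4$. Put $y_i=y(\kappa_i)$ for every user, and $Y=\sum_iy_i$.

\emph{Coefficients.} For $i\in V'$, keep the template weights as the net ties $h_{ij}$ inside $V'$, with $h_{ij}=0$ on non-edges, and set
\begin{equation}\label{eq:di}
d_i=\frac{\tau+q_i+\frac c2(Y-y_i)^2}{\Phi(\kappa_i)}\ \ge\ \frac{\tau/2+cY^2/8}{\Phi_{\max}}\ >\ \max\Big\{\frac{6B}s,\,c\Big\}.
\end{equation}
Here $Y-y_i\ge Y/2$, because a positive hub has a larger total demand than $i$. Join $i$ to each of the two hubs of sign $\pm$ by the net tie
\[
h_i^\pm=\frac14\Big(sd_i-\sum_{j\in V'}h_{ij}\Big)\pm\frac1{8\varepsilon}\Big(s'\kappa_id_i-\sum_{j\in V'}h_{ij}\kappa_j\Big)\ \ge\ \frac{sd_i-3B}8\ \ge\ \frac{sd_i}{16}.
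\]
Give each hub of sign $\pm$ the coefficient
\begin{equation}\label{eq:dhub}
d_\pm=\frac1{s-s'}\sum_{i\in V'}h_i^\pm\Big(1\mp\frac{\kappa_i}{2\varepsilon}\Big)\ \ge\ \frac1s\sum_{i\in V'}h_i^\pm\ \ge\ \frac1{16}\sum_{i\in V'}d_i\ >\ c,
\end{equation}
where we used $s-s'<s/2$. Join the two hubs of sign $\pm$ to each other by the net tie $sd_\pm-\sum_{i\in V'}h_i^\pm\ge0$. Hubs of opposite signs have net tie zero. For every user put $b_i=(d_i-c)/2>0$ and $a_i=d_i(1/\rho+\kappa_i/\sigma)>0$, and for $i\ne j$ put $g_{ij}=h_{ij}+c$.

\emph{Demands.} Every user $i$ satisfies
\[
\sum_jh_{ij}=sd_i,\qquad\sum_jh_{ij}\kappa_j=s'd_i\kappa_i .
\]
For $i\in V'$ this follows from the definition of $h_i^\pm$. For a hub, the first identity is immediate. If the hub has type $\kappa=\pm2\varepsilon$, the left side of the second identity is $s\kappa d_\pm-\sum_{i\in V'}h_i^\pm(\kappa-\kappa_i)$, which equals $s'\kappa d_\pm$ by~(\ref{eq:dhub}).

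The first identity gives Assumption~\ref{as:main}. Together the identities give $\mathbf M\mathbf 1=\rho\mathbf 1$ and $\mathbf M\boldsymbol\kappa=\sigma\boldsymbol\kappa$. So the demands and social ratios are those in~(\ref{eq:type}), and the tolls inside $V$ are those of the template.

\emph{Utilities.} By Proposition~\ref{pr:toll}, (\ref{eq:di}) and~(\ref{eq:dhub}), under every schedule a hub has utility at least
\[
d_\pm\Psi_{\min}-\frac c2Y^2\ \ge\ 4\Big(\frac\tau2+\frac{cY^2}8\Big)-\frac c2Y^2=2\tau .
\]
For $i\in V'$, (\ref{eq:di}) gives $\bar u_i=\tau+q_i$. Hence $u_i\le\tau+q_i-\ell_i^V$, with equality if the hubs are always visited last; here $\ell_i^V=0$ for the added vertices. Since $\sum_{i\in V}(q_i-\ell_i^V)=0$, statement (a) follows. Under the hypothesis of (b), we have $\Delta\ge0$, and the numbers $\ell_i^V-q_i$ are at most $\Delta$ and sum to zero. Their absolute values therefore sum to at most $2\Delta|V|$. \hfill$\square$

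\subsection{Proof of Proposition~\ref{pr:wire}}
When $\lambda$ is close to $\frac12$, an equation between sums of tolls need not hold period by period. We therefore force all free choices into widely spaced periods. The first lemma shows why this helps, and the second shows how to do it.

\begin{lemma}\label{le:digit}
Suppose that every nonzero term of a real sequence $(v_j)$ satisfies $m\le|v_j|\le2m/\varepsilon$, where $m>0$. If $\sum_jv_j\mu^j=0$, then all $v_j$ vanish. In particular, this applies to integer sequences with $|v_j|\le4$.
\end{lemma}
\begin{proof}
By~(\ref{eq:mu}), $\mu/(1-\mu)\le2\varepsilon/7$. So a first nonzero term of the series would exceed the sum of all later terms in absolute value.
\end{proof}

For $S\subseteq\NN$ we write $f(S)=\sum_{t\in S}f(t)$.

\begin{lemma}\label{le:filter}
Let $f\in\{f_0,f_1\}$ and let $Q\ge L$ be an integer. For $P\subseteq\{1,\dots,Q-1\}$ put $\tilde P=P+Q\NN$. Suppose that sets $S_P\subseteq\NN$ satisfy
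\[
f(S_P)=f(S_\emptyset)+f(\tilde P)\qquad\text{for all }P .
\]
Then $S_\emptyset\subseteq Q\NN$.
\end{lemma}
\begin{proof}
Let $R(t)=\sum_{l>t}f(l)$ and $\gap(t)=f(t)-R(t)$. Both $f$ and $\gap$ are nonnegative combinations of $\lambda^t$ and $(\rho\sigma)^t$, and $\rho\sigma<\lambda<\frac12$. Hence $\gap(t)\ge\Gamma f(t)>0$, and by~(\ref{eq:mu}),
\begin{equation}\label{eq:gap}
\gap(t+1)\le\lambda\,\gap(t),\qquad 2R(t+Q-1)\le4\lambda^Qf(t)\le\tfrac12\gap(t).
\end{equation}
Write $f_{\ge t}(X)=f(X\cap[t,\infty))$. If $t\in X$ then $f_{\ge t}(X)\ge f(t)$, and otherwise $f_{\ge t}(X)\le R(t)$.

We prove by induction on $t$ that $1_{S_P}(t)=1_{S_\emptyset}(t)+1_{\tilde P}(t)$ for all $P$. For $P_*=\{1,\dots,Q-1\}$ this implies the lemma. The induction hypothesis gives
\begin{equation}\label{eq:tail}
f_{\ge t}(S_P)=f_{\ge t}(S_\emptyset)+f_{\ge t}(\tilde P)\qquad\text{for all }P .
\end{equation}

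Suppose that $t\notin Q\NN$. If $t\in\tilde P$, then $f_{\ge t}(S_P)\ge f(t)$, so $t\in S_P$. If $t\notin\tilde P$, then $\tilde P\subseteq\tilde P_*\setminus\{t\}$, and~(\ref{eq:tail}) gives $f_{\ge t}(S_P)\le f_{\ge t}(S_{P_*})-f(t)\le R(t)$. So $t\notin S_P$. In particular $t\notin S_\emptyset$, and the identity holds at $t$.

Suppose that $t\in Q\NN$. We must show that $1_{S_P}(t)$ does not depend on $P$. List the sets $P$ in binary counting order, with the element $1$ most significant. The successor $P'$ of $P$ is obtained by inserting some element $p$ and deleting $p+1,\dots,Q-1$. The times from $t$ to $t+Q-1$ contribute
\[
f(t+p)-\sum_{p<l<Q}f(t+l)=\gap(t+p)+R(t+Q-1)
\]
to $f_{\ge t}(\tilde P')-f_{\ge t}(\tilde P)$. The later times contribute at most $R(t+Q-1)$ in absolute value. By~(\ref{eq:gap}) and~(\ref{eq:tail}),
\[
|f_{\ge t}(S_{P'})-f_{\ge t}(S_P)|\le\big(\lambda+\tfrac12\big)\gap(t)<\gap(t).
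\]
Hence $t$ belongs to both of $S_P$ and $S_{P'}$ or to neither.
\end{proof}

\emph{Loads as flows.} The template will consist of \emph{junctions} of type $0$, joined by paths called \emph{wires}. Each wire has its own interior vertices and a reference direction. Consider an edge from $v$ to $v'$ in this direction, with tolls $hf(t)$. Its \emph{forward set} is $S=\{t:v\prec_{t+1}v'\}$. The edge adds $hf(S)$ to the load of $v'$ and $hf(\NN)-hf(S)$ to the load of $v$.

We give each edge a rational \emph{offset} $o$ and call $hf(S)-o$ its \emph{flow}. The load of a vertex is then a known rational constant plus its net inflow. So choosing quotas is the same as prescribing net inflows, and the quotas have the required sum exactly when the prescribed net inflows sum to zero. We prescribe zero at every interior vertex. These conditions say that all edges of a wire have the same flow.

\emph{Wires.} A \emph{plain wire} of weight $h$ has only vertices of type $0$. For each $P\subseteq\{1,\dots,L-1\}$ it has an edge of weight $h$ and offset $hf_0(P+L\NN)$. It has two extra edges of weight $h/\lambda$, with offsets $0$ and $(h/\lambda)f_0(L\NN)$. If the interior conditions hold, Lemma~\ref{le:filter} shows that the forward set $S$ of the edge $P=\emptyset$ lies in $L\NN$. The flow is then $h\beta(\mu)$, where $\beta_j=1_S(Lj)$. We say that the wire \emph{carries} $\beta$.

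Conversely, for any $S\subseteq L\NN$, give the edge $P$ the forward set $S\cup(P+L\NN)$, and give the extra edges the forward sets $S+1$ and $(S+1)\cup L\NN$. All edges then have flow $hf_0(S)$. At each time in $L\NN$, the first extra edge points backward and the second forward. At all other times, the edge $\emptyset$ points backward and the edge $\{1,\dots,L-1\}$ forward. Thus a plain wire can carry any stream without ever being a directed path.

A \emph{mixed wire} has, for each $P\subseteq\{1,\dots,nL-1\}$, an edge of weight $1$ and offset $f_1(P+nL\NN)$. The number of edges is even, and the types along the wire alternate between $0$ and $\varepsilon$. Since $\mu=\theta^{nL}$, we have $f_1(nLj)=\mu^{nj}+\varepsilon\mu^{(n+1)j}$. By Lemma~\ref{le:filter}, the interior conditions force the flow to be
\begin{equation}\label{eq:mixed}
\gamma(\mu^n)+\varepsilon\gamma(\mu^{n+1})
\end{equation}
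for some stream $\gamma$. Every $\gamma$ is realized by the forward sets $\{nLj:\gamma_j=1\}\cup(P+nL\NN)$.

\emph{Constraints.} Each constraint $E$ gets two junctions $E^+$ and $E^-$. For a linear constraint we prescribe the net inflows $C_0$ and $-C_0$. For a dilation constraint on $(\alpha,\beta)$, we prescribe zero at both and add a mixed wire from $E^-$ to $E^+$. We regard $\alpha$ and $\beta$ as occurring in this constraint with coefficients $-1$ and $-\varepsilon$.

\emph{Variables.} Let a variable occur with nonzero coefficients $C_1,\dots,C_p$; we may assume $p\ge1$. We build a weighted binary tree in which the weight of each inner node is the sum of the weights of its two children, each child has at least a third of the weight of its parent, and $p$ of the leaves have weights $|C_1|,\dots,|C_p|$. First, by repeatedly halving a suitable root weight, obtain at least $p$ nodes of weight $3\max_l|C_l|$. From the $l$th node, keep halving along one branch until the weight lies in $(\frac32|C_l|,3|C_l|]$, and then split off $|C_l|$. The remaining leaves are \emph{spare}.

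Each inner node $v$ gets two junctions $v^+$ and $v^-$ with prescribed net inflow zero. For the root $v$, add a plain \emph{root wire} $v^-\to v^+$ with the weight of $v$. For each child $u$ of an inner node $v$, add the following plain wires, all with the weight of $u$:
\begin{itemize}
\item $v^+\to u^+$ and $u^-\to v^-$, if $u$ is an inner node;
\item $v^+\to v^-$, if $u$ is a spare leaf;
\item $v^+\to E^+$ and $E^-\to v^-$, if $u$ represents a positive coefficient in $E$;
\item $v^+\to E^-$ and $E^+\to v^-$, if $u$ represents a negative coefficient in $E$.
\end{itemize}
The prescribed net inflows sum to zero, so this is a template. The right-hand sides enter only the quotas.

\emph{From a schedule to a solution.} Suppose that the template is met. The three wires at a junction $v^\pm$ have weights $h=h'+h''$, $h'$ and $h''$. The streams that they carry satisfy $h\beta(\mu)-h'\beta'(\mu)-h''\beta''(\mu)=0$. The coefficient of $\mu^j$ is zero if the three bits agree, and otherwise has absolute value in $[h/3,h]$. By Lemma~\ref{le:digit}, $\beta=\beta'=\beta''$. Hence all wires of a variable carry the stream of its root wire, and we assign this stream to the variable.

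For a linear constraint $E$, the condition at $E^+$ is now the constraint itself. For a dilation constraint, by~(\ref{eq:mixed}), it reads
\[
\big(\gamma(\mu^n)-\alpha(\mu)\big)+\varepsilon\big(\gamma(\mu^{n+1})-\beta(\mu)\big)=0 .
\]
The coefficient of $\mu^j$ has the form $m+\varepsilon m'$ with $m,m'\in\{-1,0,1\}$. Its absolute value lies in $[\varepsilon,2]$ unless $m=m'=0$. Lemma~\ref{le:digit} gives $\alpha(z)=\gamma(z^n)$ and $\beta(z)=\gamma(z^{n+1})$.

\emph{From a solution to a schedule.} Given a solution, choose the forward sets as above, so that every plain wire carries its variable and every mixed wire realizes the stream $\gamma$ of its constraint. All prescribed net inflows are attained, since the condition at $E^-$ is the negative of that at $E^+$. Every cycle of the graph is a union of whole wires. It contains a plain wire, because the mixed wires are vertex-disjoint paths. No plain wire is ever a directed path, so the orientation in each period is acyclic. Topological orders of these orientations form a schedule that meets the template. \hfill$\square$

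\subsection{Proof of Proposition~\ref{pr:machine}}
Counter machines simulate Turing machines~\cite{minsky}. We can therefore fix one machine with finitely many counters and the instructions \emph{increment}, \emph{decrement or report zero}, \emph{read the next bit of $\xi$}, and \emph{halt}, which behaves as follows. Started with $e$ in its first counter and zero in the others, it runs forever if and only if $\xi\in\mathcal K_e$, and in that case it reads all of $\xi$.

\emph{A queue with a fixed timetable.} We simulate this machine by a finite automaton that runs in steps $j=0,1,\dots$ and keeps $j\bmod n(n+1)$ in its state. In each step it receives a free bit $\chi_j$ and a bit $\iota_j$ of the fixed stream
\[
\iota(z)=\sum_{m=1}^ez^{\,n+mn(n+1)} .
\]
For each $m\ge0$, the automaton writes a letter in step $nm$ and reads the same letter back in step $(n+1)m$. The letters are a blank, a marker, and one kind of token for each counter. In step $0$ it writes a blank and ignores what it reads. In any later step that involves both actions, it reads first.

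By default, a letter that is read is stored and then written in the next writing step, which may be the current one. This happens within $n-1$ steps, hence before the next reading step. If nothing is stored, a blank is written. The non-blank letters thus circulate through a first-in first-out queue. In the steps $j\equiv n\pmod{n(n+1)}$, which we call \emph{free}, a letter is written and nothing is stored.

The value of a counter is the number of its tokens in circulation. In the first free step the automaton writes the marker. In the following free steps it writes a token of the first counter as long as $\iota_j=1$, which loads the input $e$. It then executes the instructions one after another.
\begin{itemize}
\item To increment a counter, it waits for a free step and writes a token.
\item To decrement a counter, it waits until it reads the marker. Before the marker is read again, every circulating token is read exactly once. The automaton discards the first token of that counter, or reports zero if none appears.
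\item To read a bit of $\xi$, it uses the bit $\chi_j$ of a new step.
\end{itemize}
Each instruction takes finitely many steps. So some choice of $\chi$ avoids halting if and only if $\mathcal K_e\ne\emptyset$, and the bits used in such a run form an element of $\mathcal K_e$.

\emph{The stream system.} Encode states and letters as bit strings, with the initial state and the blank encoded by zeros. Let the written letter be blank outside the writing steps. The next state, the written letter and a halting flag are Boolean functions of the current state, the letter read, $\chi_j$ and $\iota_j$. Fix a NAND circuit for these functions, and introduce one stream variable for each input and each gate.

For a gate with inputs $\alpha,\beta$ and output $\gamma$, introduce a new variable $\nu$ and impose
\[
\alpha(\mu)+\beta(\mu)+2\gamma(\mu)-\nu(\mu)=\frac2{1-\mu}.
\]
By Lemma~\ref{le:digit}, this says that $\alpha_j+\beta_j+2\gamma_j-\nu_j=2$ for all $j$. A suitable bit $\nu_j$ exists if and only if $\gamma_j=1-\alpha_j\beta_j$.

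For a state bit $\alpha$ with next-state bit $\beta$, impose $\alpha(\mu)-\mu\beta(\mu)=0$. By Lemma~\ref{le:digit}, this says that $\alpha_0=0$ and $\alpha_{j+1}=\beta_j$. For each bit of the written letter and the corresponding bit of the letter read, impose a dilation constraint. This is exactly the timetable of the queue. Finally, require the halting flag to have value $0$ at $\mu$, and prescribe the rational number $\iota(\mu)$, which determines $\iota$ by Lemma~\ref{le:digit}. Only this last number depends on $e$.

By induction on $j$, the solutions are precisely the encodings of the non-halting runs of the automaton. The bits of $\xi$ can be read off from the state streams and $\chi$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:weak}(iii)}
We use the following result of Feige~\cite{feige}. Consider formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. For some $\zeta_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a fraction $\zeta_0$ of the clauses.

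Take such a formula with $m$ clauses. Introduce a stream $\beta$ for each Boolean variable, and represent its two literals by $\beta(\mu)$ and $1/(1-\mu)-\beta(\mu)$. For a clause whose literals are represented by $\Lambda_1,\Lambda_2,\Lambda_3$, introduce two new streams $\nu,\nu'$ and impose
\[
\Lambda_1+\Lambda_2+\Lambda_3-\nu(\mu)-\nu'(\mu)=\frac1{1-\mu}.
\]
By Lemma~\ref{le:digit}, this constraint forces the bits $\beta_0$ to satisfy the clause. If the formula is satisfiable, then constant streams solve the system.

Build the template of Appendix-C. Every stream occurs at most five times, with coefficients $\pm1$, and the right-hand sides come from a fixed finite set. So the construction takes polynomial time, $|V|\le K_1m$ for a constant $K_1$, and a constant $B$ bounds the quotas and weighted degrees. Proposition~\ref{pr:embed} gives a market with a constant $\tau=KB$, and $\OPT=\tau$ if the formula is satisfiable.

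Any schedule defines a truth assignment: a variable is true if the edge $P=\emptyset$ of its root wire points forward in period $1$. For a clause $E$, let $V_E$ consist of $E^+$ and all junctions and interior wire vertices built for its five streams. The argument of Appendix-C shows that the assignment satisfies $E$ whenever $\ell_i^V=q_i$ for all $i\in V_E$. That argument applies to arbitrary sequences of orientations of the edges incident with $V_E$.

Among these sequences, the ones that falsify $E$ form a compact set. On this set the continuous function $\sum_{i\in V_E}|\ell_i^V-q_i|$ is positive, so it has a positive minimum. Up to relabeling, the edges incident with $V_E$, with their weights and types and the quotas on $V_E$, form one of finitely many configurations. Hence all these minima are at least some $\omega>0$ that does not depend on the formula.

Each vertex lies in at most five of the sets $V_E$. If every assignment falsifies at least $\zeta_0m$ clauses, then every schedule has $\sum_{i\in V}|\ell_i^V-q_i|\ge\omega\zeta_0m/5$. Proposition~\ref{pr:embed}(b) now gives $\tau-\OPT\ge\omega\zeta_0/(10K_1)$. The statement holds with $\zeta=\omega\zeta_0/(10K_1\tau)$. \hfill$\square$

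\begin{thebibliography}{99}
\bibitem{xiong} Z.~Xiong, D.~Niyato, P.~Wang, Z.~Han, and Y.~Zhang, ``Dynamic pricing for revenue maximization in mobile social data market with network effects,'' arXiv:1808.04039, 2018.
\bibitem{hartline} J.~Hartline, V.~S. Mirrokni, and M.~Sundararajan, ``Optimal marketing strategies over social networks,'' in \emph{Proc. WWW}, 2008.
\bibitem{candogan} O.~Candogan, K.~Bimpikis, and A.~Ozdaglar, ``Optimal pricing in networks with externalities,'' \emph{Operations Research}, vol.~60, no.~4, pp.~883--905, 2012.
\bibitem{swapna} B.~T. Swapna, A.~Eryilmaz, and N.~B. Shroff, ``Dynamic pricing strategies for social networks in the presence of externalities,'' in \emph{Proc. Information Theory and Applications Workshop}, 2012.
\bibitem{cao} Z.~Cao, X.~Chen, X.~Hu, and C.~Wang, ``Pricing in social networks with negative externalities,'' arXiv:1410.7263, 2014.
\bibitem{borradaile} G.~Borradaile, J.~Iglesias, T.~Migler, A.~Ochoa, G.~Wilfong, and L.~Zhang, ``Egalitarian graph orientations,'' arXiv:1212.2178, 2012.
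\bibitem{borsik} N.~A. Borsik and P.~Madarasi, ``Separable convex optimization over indegree polytopes,'' arXiv:2509.06182, 2025.
\bibitem{sorin} S.~Sorin, ``On repeated games with complete information,'' \emph{Mathematics of Operations Research}, vol.~11, no.~1, pp.~147--160, 1986.
\bibitem{fudenberg} D.~Fudenberg and E.~Maskin, ``On the dispensability of public randomization in discounted repeated games,'' \emph{Journal of Economic Theory}, vol.~53, no.~2, pp.~428--438, 1991.
\bibitem{brandl} F.~Brandl and A.~Mackenzie, ``Patience ensures fairness,'' arXiv:2311.06092, version of November 2026.
\bibitem{artstein} S.~Artstein-Avidan, T.~Falah, and B.~A. Slomka, ``Vertex generated polytopes,'' arXiv:2407.20604, 2024.
\bibitem{chatterjee} K.~Chatterjee, V.~Forejt, and D.~Wojtczak, ``Multi-objective discounted reward verification in graphs and MDPs,'' in \emph{Proc. LPAR}, LNCS 8312, 2013, pp.~228--242.
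\bibitem{boker} U.~Boker, T.~A. Henzinger, and J.~Otop, ``The target discounted-sum problem,'' in \emph{Proc. LICS}, 2015.
\bibitem{bertrand} N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, and M.~Y. Vardi, ``The stochastic target discounted-sum problem,'' arXiv:2609.03670, 2026.
\bibitem{hanf} W.~Hanf, ``Nonrecursive tilings of the plane. I,'' and D.~Myers, ``Nonrecursive tilings of the plane. II,'' \emph{Journal of Symbolic Logic}, vol.~39, no.~2, 1974.
\bibitem{rogers} H.~Rogers, \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{Journal of the ACM}, vol.~45, no.~4, pp.~634--652, 1998.
\end{thebibliography}
\end{document}
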